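# Finite-Memory Decoding of a Privacy-Preserving Innovation Code Over Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless devices with little computing power need light privacy mechanisms. The mechanism of Huang, Jia and He subtracts from each innovation an earlier decoded innovation, multiplied by a power of a weight $a>1$, and rounds the difference at random with step $\Delta$. We ask how many bits the legitimate user must store to decode this stream without delay. The plant is linear and Gaussian, and the filter uses Kalman gains. Either the plant is stable and no state of the Markov fading channel loses packets with certainty, or the link is lossless.

The answer depends on the arithmetic of $a$. If $a$ is a Pisot number, for instance an integer, a bounded expected number of bits gives exact decoding. For every other real $a>1$, every decoder with bounded memory has a mean square error of at least $1-a^{-2}-O(\Delta)$ times the steady-state innovation variance, in every direction. This bound is sharp on a lossless link. For stable plants on such a link we also find the best state estimation error as $\Delta\to0$, and it can equal the open-loop error. For algebraic $a$ with Mahler measure $M(a)$, the least memory growth is $\log_2(M(a)/a)$ bits per slot and per output, in the limit of fine quantization and small distortion.

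## 1 Introduction

A sensor that reports over a wireless link can be overheard, and encryption may be too costly for it. State-secrecy codes (Tsiamis et al., 2018, 2020) offer a cheaper defence. The sensor sends the difference between the current state and a weighted copy of the last acknowledged state, so an eavesdropper that misses the reference cannot undo the subtraction. These codes are analyzed with real-valued packets.

Huang, Jia and He (2025) proposed a quantized privacy-preserving mechanism (PPM) of this kind for a Markov fading channel (MFC), a model studied by Liu et al. (2022), among others. It encodes innovations, uses a scalar weight $a>1$, and takes a number of operations per slot that is linear in the output dimension. The weight is presented as a parameter that harms only the eavesdropper.

That operation count treats a real number as one register. The decoder, however, is an unstable recursion, so any error in its stored reference is multiplied by $a$ in each slot. This rules out naive rounding at the user, but it does not rule out a better decoder, because the packets are redundant. For $a=2$, the last $T$ packets determine the decoded innovation modulo $2^T$ quantization steps. We therefore ask how much memory the *best* decoder needs.

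The closest results that we know come from number theory.

- Berend and Frougny (1994) proved that normalization in base $a$ can be done by a finite automaton on every digit alphabet exactly when $a$ is a Pisot number. Their theorem concerns exact computation on all inputs, and gives no bound for a time-varying decoder that may make errors.
- Garsia (1962) bounded the spacing of polynomial values at algebraic numbers. Breuillard and Varjú (2020) related the entropy of such values to the Mahler measure, up to a constant factor, for independent digits. Here the digits are produced by a feedback loop.
- Beta-encoders (Daubechies et al., 2006) use the same unstable recursion, but their decoder recovers its initial value with delay.

The contributions are as follows. All of them hold under Assumptions 1 and 2 below.

1. We show that Pisot weights allow exact decoding with bounded memory. For every other real weight, we prove an error floor for all decoders with bounded memory. The floor does not vanish as $\Delta\to0$, and it persists when the sensor's arithmetic is inexact but sufficiently accurate.
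2. For a stable plant on a lossless link, we determine the best state estimation error attainable with bounded memory as $\Delta\to0$, for every weight.
3. For algebraic weights, we prove a lower bound relating memory growth to distortion under fine quantization. At small distortion it matches the rate of an exact decoder, and this rate does not depend on the channel.
4. We show that the Pisot weights, which the user can afford, also let a listener decode from a fixed window of packets.

Section 2 sets up the model. Section 3 constructs two decoders, and Section 4 proves the lower bounds and their consequences. Section 5 evaluates the formulas, and Section 6 concludes.

*Notations:* $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$. We write $\mathbf e(t)=\exp(2\pi it)$, $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $\ln^+t=\max(\ln t,0)$. Entropy $H$, differential entropy $h$ and mutual information $I$ are in nats. The constants $c_0,c_1,c_2$, and those in $O(\Delta)$, depend only on the plant, the channel and $a$. The letter $c$ denotes a changing constant that may also depend on $\Delta$ and on the parameter $\lambda$ of Section 4, but never on time or window length.

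## 2 Problem Statement

### 2.1 Dynamic System Model

The plant is
$$x_{k+1}=Ax_k+w_{k+1},\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^{d_x}$ and $y_k\in\mathbb R^{d_y}$. The initial state and the noises $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ are independent and Gaussian, with $R>0$. The pair $(A,C)$ is observable and $(A,Q^{1/2})$ is controllable.

### 2.2 Wireless Channel Model

The channel state is a stationary, irreducible, finite Markov chain with transition matrix $\Pi$ and stationary law $\boldsymbol\pi$. Given the states, the reception indicators $\gamma_k$ are independent, and $\gamma_k=0$ with probability $\mu_i$ in state $i$. The channel is independent of the plant. We write $\Gamma$ for its whole realization and $\bar\gamma=\mathbb E\gamma_0$.

**Assumption 1.** $\nu:=1-\max_i\mu_i>0$.

**Assumption 2.** Either $A$ is Schur stable, or the link is lossless.

By Assumption 1, each slot is received with probability at least $\nu$, given the outcomes of all other slots. Hence the number $\alpha_k$ of consecutive losses ending at slot $k$ satisfies $\mathrm{Prob}\{\alpha_k\ge n\}\le(1-\nu)^n$.

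Let $g$ be the time from a reception to the next one, under the stationary law conditioned on a reception. Kac's formula gives $\bar\gamma\,\mathbb Eg=1$.

### 2.3 Encoding Scheme

Let $t_k$ be the last received slot before $k$. The PPM of Huang et al. (2025) is
$$z_k=\mathcal Q\Big(\frac{\varepsilon_k-a^{k-t_k}\bar\varepsilon_{t_k}}{s}\Big),\qquad \bar\varepsilon_k=sz_k+a^{k-t_k}\bar\varepsilon_{t_k}.$$
Here $\mathcal Q$ rounds each coordinate, independently and without bias, to a neighbouring point of $\delta\mathbb Z$. The reference is zero before the first reception. We take $s>0$ and $\Delta=s\delta\le1$.

The innovation comes from the sensor's copy of the filter:
$$\varepsilon_k=y_k-C\hat x_{k|k-1},\qquad \hat x_{k|k}=\hat x_{k|k-1}+\gamma_kK_k\bar\varepsilon_k,\qquad \hat x_{k+1|k}=A\hat x_{k|k},$$
with $\hat x_{0|-1}=\mathbb Ex_0$. We take $K_k=P_kC^\top S_k^{-1}$ and $S_k=CP_kC^\top+R$, where $P_k$ is the prediction covariance of the Kalman filter (KF) with intermittent observations (Sinopoli et al., 2004). Huang et al. add a term of order $\Delta^2$ to the covariance recursion. We omit it, since it depends on the quantizer input, which the user does not see.

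Let $\bar P,\bar S,\bar K$ be the steady-state values on a lossless link. By Assumption 2, $P_k$ is bounded uniformly in $k$ and $\Gamma$. By monotonicity, $P_k$ dominates the lossless Riccati iteration, which converges to $\bar P$. So there is a deterministic $k_0$ with
$$S_k\ge \bar S/(1+\Delta)\qquad(k\ge k_0).\tag{1}$$

In terms of the integer packets $n_k=z_k/\delta$, the PPM is the case $r_k=0$ of
$$Y_k=\varepsilon_k/\Delta-au_{k-1}-r_k,\qquad n_k=\lfloor Y_k+\omega_k\rfloor,\qquad u_k=au_{k-1}+r_k+\gamma_kn_k.\tag{2}$$
Here $u_{-1}=0$, and the rounding variables $\omega_k$ are independent and uniform on $[0,1)^{d_y}$. Put $e_k=n_k-Y_k$. At every reception,
$$\bar\varepsilon_k=\Delta u_k=\varepsilon_k+\Delta e_k .$$

The term $r_k$ models inexact arithmetic at the sensor. It may be any function of the channel history and the earlier received packets with $\|r_k\|\le\bar r\le1$. The sensor is *exact* if $\bar r=0$.

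### 2.4 Decoder With Limited Memory

**Definition 1.** A *receiver* keeps a finite binary string $m_k$ between slots. In slot $k$ it computes $m_k$ and an output from $m_{k-1}$, $\gamma_kn_k$, the time $k$ and the channel history, by arbitrary functions. It has *bounded memory* if the length of $m_k$ satisfies $\sup_k\mathbb E|m_k|<\infty$. A *decoder* is a receiver whose output $\hat\varepsilon_k$ estimates $\bar\varepsilon_k$. Its distortion matrix is
$$D_N=\frac1{\bar\gamma N}\sum_{k<N}\mathbb E\big[\gamma_k(\hat\varepsilon_k-\bar\varepsilon_k)(\hat\varepsilon_k-\bar\varepsilon_k)^\top\big].$$

**Remark 1.** The clock, the channel history and all computation are free. Only the information retained about past packets is charged.

### 2.5 Problem

**Problem 1.** For which weights can a decoder with bounded memory make $D_N$ small? For the other weights, what distortion is unavoidable, and how fast must memory grow to avoid it?

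The answer uses the following notions. For algebraic $a$, let $f(t)=\sum_{j=0}^df_jt^j$ be its primitive minimal polynomial over $\mathbb Z$, with $f_d>0$ and roots $a_1=a,a_2,\dots,a_d$. Its Mahler measure is $M(a)=f_d\prod_l\max(1,|a_l|)$. Define
$$\chi(a)=\ln\frac{M(a)}a=\ln f_d+\sum_{l\ge2}\ln^+|a_l| .$$

The number $a$ is *Pisot* if $f_d=1$ and $|a_l|<1$ for all $l\ge2$. It is *Salem* if $f_d=1$ and $\max_{l\ge2}|a_l|=1$. These are the only cases with $\chi(a)=0$. For rational $a$, $\chi(a)$ is the logarithm of the denominator.

## 3 Decoding With Limited Memory

We first compare the filter with the KF that sees the received outputs unquantized.

**Lemma 1.** Conditionally on $\Gamma$, the following hold.

(i) $\varepsilon_k=\iota_k+\Delta b_k$, where $\iota_k\sim\mathcal N(0,S_k)$ is independent of the earlier received outputs and all rounding variables. The vector $b_k$ is a linear function of $(\gamma_je_j)_{j<k}$, and its second moment is bounded uniformly in $k$, $\Gamma$ and $\Delta$. The estimate $\hat x_{k|k}$ is within $O(\Delta)$ of the KF estimate in $L^2$.

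(ii) $\mathbb E[\|u_k\|^2\mid\Gamma]\le ca^{2\alpha_k}$.

Moreover, for some $\theta\in(0,1]$,
$$\sup_k\mathbb E\big[\|u_k\|^\theta+\|\gamma_kn_k\|^\theta\big]<\infty.\tag{3}$$

**Proof.** Let $\iota_k$ be the KF innovation, and let $\Delta\psi_k$ be the KF prediction minus $\hat x_{k|k-1}$. Then $b_k=C\psi_k$, $\psi_0=0$, and
$$\psi_{k+1}=F_k\psi_k-\gamma_kAK_ke_k,\qquad F_k=A(I-\gamma_kK_kC).$$
Given the past and $Y_k$, the error $e_k$ has mean zero and covariance at most $I/4$. Comparison with
$$P_{k+1}=F_kP_kF_k^\top+\gamma_kAK_kRK_k^\top A^\top+Q$$
gives $\mathbb E[\psi_k\psi_k^\top\mid\Gamma]\le P_k/(4\lambda_{\min}(R))$. The gains are bounded, so (i) follows.

At a reception, $u_k=\iota_k/\Delta+b_k+e_k$. At a loss, $\|u_k\|\le a\|u_{k-1}\|+1$. This proves (ii). For (3), choose $\theta$ with $a^\theta(1-\nu)<1$ and use $\gamma_kn_k=u_k-au_{k-1}-r_k$. ∎

### 3.1 Exact Decoder for Algebraic Weights

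For $x\in\mathbb Q(a)$, let $x^{(l)}$ be its image under $a\mapsto a_l$. These maps embed $\mathbb Q(a)$ in a real space of dimension $d$. In that space,
$$\Lambda_j=\mathbb Z+\mathbb Za+\dots+\mathbb Za^j$$
is a full lattice for $j\ge d-1$. By Gauss's lemma, an integer $m$ satisfies $ma^{j+1}\in\Lambda_j$ exactly when $f_d$ divides $m$. Therefore
$$[\Lambda_{j+1}:\Lambda_j]=f_d\qquad(j\ge d-1).\tag{4}$$

The next proof uses the standard lattice count behind the entropy bounds cited in Section 1. The factor $a$ drops out of $M(a)$ because feedback keeps $u_k$ itself small.

**Theorem 1.** Under Assumptions 1 and 2, let the sensor be exact and $a$ algebraic. There is a decoder with $\hat\varepsilon_k=\bar\varepsilon_k$ at every reception and
$$\mathbb E|m_k|\le \frac{d_y\,\chi(a)}{\ln2}\,k+c\ln(k+2).$$
If $a$ is Pisot, this decoder has bounded memory.

**Proof.** The decoder stores $u_k=\sum_{j\le k}a^{k-j}\gamma_jn_j$ exactly and updates it by (2). Consider one coordinate. For $\ell\ge0$, let
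$$\mathcal B_{k,\ell}=\big\{x\in\Lambda_{k+d-1}:\ |x|\le2^\ell,\ \ |x^{(l)}|\le2^\ell\max(1,|a_l|)^k\text{ for }l\ge2\big\}.$$
By (4), $\Lambda_{k+d-1}$ consists of $f_d^k$ cosets of the fixed lattice $\Lambda_{d-1}$. Hence $|\mathcal B_{k,\ell}|\le c\,2^{d\ell}e^{k\chi(a)}$.

Store the least $\ell$ with $u_k\in\mathcal B_{k,\ell}$ in unary, followed by the index of $u_k$ in that set. This takes at most $k\chi(a)/\ln2+(d+1)\ell+c$ bits. By (3) and the subadditivity of $t\mapsto t^\theta$,
$$\mathbb E\,2^{\theta\ell}\le c+c\sum_{l\ge2}\sum_{j\le k}\Big(\frac{|a_l|^{k-j}}{\max(1,|a_l|)^k}\Big)^\theta .$$
The right side is at most $c(k+1)$, and it is bounded if $a$ is Pisot. Jensen's inequality completes the proof. ∎

### 3.2 Stable Linear Decoder

For any weight, one can give up exactness and reflect the unstable pole, as in Wiener filtering.

**Proposition 1.** Let the sensor be exact and the link lossless. For every $a>1$ there is a decoder with bounded memory such that, for all $\varphi\in\mathbb R^{d_y}$,
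$$\limsup_N\varphi^\top D_N\varphi\le\big(1-a^{-2}+O(\Delta)\big)\,\varphi^\top\bar S\varphi .$$

**Proof.** Consider $\hat\varepsilon_k=a^{-1}\hat\varepsilon_{k-1}+a^{-2}\Delta n_k$. Since $\Delta n_k=\bar\varepsilon_k-a\bar\varepsilon_{k-1}$,
$$\bar\varepsilon_k-\hat\varepsilon_k=a^{-1}(\bar\varepsilon_{k-1}-\hat\varepsilon_{k-1})+(1-a^{-2})\bar\varepsilon_k .$$
With the white input $\iota_k$ in place of $\bar\varepsilon_k$, the error covariance tends to $(1-a^{-2})\bar S$. By Lemma 1 and stability, this replacement changes the error by $O(\Delta)$ in $L^2$. So does rounding $\hat\varepsilon_k$ to $\Delta\mathbb Z^{d_y}$ in each slot. The rounded state has a bounded second moment, so its expected length is bounded. ∎

## 4 Performance Analysis

### 4.1 Estimation Performance for the Legitimate User

We show that the linear decoder is asymptotically optimal among decoders with bounded memory, unless $a$ is Pisot. Lemma 2 says that an accurate decoder must remember the fine digits of $u_k$ whenever those digits are spread out. Lemmas 3 and 4 show that they are spread out for every weight that is not Pisot.

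We measure concentration at scale $a^{-T}$ by
$$J_{k,T}=\int_{[-a^T,a^T]^{d_y}}\big|\mathbb E[\mathbf e(\xi^\top u_k)\mid\Gamma]\big|\,d\xi .$$
For $0<\lambda\le1$, put
$$\mathsf D(\lambda)=\mathbb E(\lambda-a^{-2g})^+,\qquad \mathsf R(\lambda)=\mathbb E\min\Big\{g\ln a,\ \tfrac12\ln\tfrac1\lambda\Big\}.$$
The error floor will be
$$D_*=\mathsf D(1)=1-\mathbb Ea^{-2g}\ \ge\ 1-a^{-2}.$$

The next lemma balances information against an unstable pole, as in data-rate theorems (Nair and Evans, 2004; Elia, 2004).

**Lemma 2.** Let $k\ge k_0$, $T\ge1$, $\bar r\le a^{-T}$ and $0<\lambda\le1$. Let $\varphi_1,\dots,\varphi_q$ be orthonormal for the inner product defined by $\bar S$. For any decoder, put
$$\bar\sigma=\frac1{q\bar\gamma T}\sum_{l\le q}\sum_{j=k+1}^{k+T}\mathbb E\big[\gamma_j\big(\varphi_l^\top(\hat\varepsilon_j-\bar\varepsilon_j)\big)^2\big].$$
Then
$$H(m_k)+\mathbb E\ln^+J_{k,T}+c\ \ge\ q\bar\gamma T\Big[\mathsf R(\lambda)+\frac{\mathsf D(\lambda)-(1+3\Delta)\bar\sigma-c_0\Delta}{2\lambda}\Big].\tag{5}$$

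**Proof.** Fix $\Gamma$, and let $j_1<\dots<j_L$ be the receptions in $(k,k+T]$. Suppose for now that $L\ge1$. Let $g_i$ be the time from $j_i$ to the next reception, and write $n_{(i)}=n_{j_i}$. Let $\mathcal Z$ collect the packets received up to slot $k$; it determines $u_k$ and $m_k$. We bound
$$\mathcal I=I(\mathcal Z;n_{(1)},\dots,n_{(L)})$$
from both sides.

*Step 1: lower bound.* Let $Z$ be an independent vector whose coordinates are independent with density proportional to $\operatorname{sinc}^4(t/2)$. It has finite variance, and its Fourier transform is supported in $[-1,1]^{d_y}$. By Fourier inversion, $\tilde u=u_k+a^{-T}Z$ has a density bounded by $J_{k,T}$. Thus $h(\tilde u)\ge-\ln^+J_{k,T}$.

Running (2) backwards gives
$$u_k=a^{k-j_L}u_{j_L}-\sum_{k<j\le j_L}a^{k-j}(\gamma_jn_j+r_j).$$
By Lemma 1 and $\bar r\le a^{-T}$, the packets in the window determine $\tilde u$ up to an $L^2$ error of $ca^{k-j_L}$. Data processing and the Gaussian maximum-entropy bound give
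$$\mathcal I\ge d_y(j_L-k)\ln a-\ln^+J_{k,T}-c.\tag{6}$$

*Step 2: upper bound.* Extend the $\varphi_l$ to an orthonormal basis for $\bar S$. Let $V$ consist of $m_k$ and the integers $\lfloor a^T\varphi_l^\top u_k\rfloor$ for $l>q$. By Lemma 1(ii), each of these integers has entropy at most $(T+\alpha_k)\ln a+c$. The chain rule gives
$$\mathcal I\le H(V)+\sum_{i\le L}\mathcal I_i,\qquad \mathcal I_i=I(\mathcal Z;n_{(i)}\mid V,n_{(<i)}).\tag{7}$$

At $j=j_i$, the quantizer input is $Y_j=X_j+\iota_j/\Delta$, where $X_j=b_j-au_{j-1}-r_j$. Both $\iota_j$ and $\omega_j$ are independent of $(\mathcal Z,n_{(<i)},X_j)$. Let $\hat X_j$ be any function of $(V,n_{(<i)})$, and let $\Sigma$ be the second-moment matrix of $X_j-\hat X_j$. The Gaussian channel bound, (1) and Hadamard's inequality give
$$\mathcal I_i\le\tfrac12\ln\det(I+\Delta^2S_j^{-1}\Sigma)\le\tfrac12\sum_{l\le d_y}\ln\big(1+(1+\Delta)\Delta^2\varphi_l^\top\Sigma\varphi_l\big).\tag{8}$$

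For the first reception take $\hat X_{j_1}=0$, so that $\mathcal I_1\le d_y(\alpha_k+j_1-k)\ln a+c$. For $j=j_{i+1}$, choose the coordinates $\varphi_l^\top\hat X_j$ as follows.

- For $l>q$, propagate the stored approximation of $\varphi_l^\top u_k$ through (2), ignoring $r$. The $L^2$ error is at most a constant $c_1$, so the corresponding term of (8) is at most $c_1^2\Delta$.
- For $l\le q$, use $-a^{g_i}\varphi_l^\top\hat\varepsilon_{j_i}/\Delta$. Let $\sigma_{il}$ be the mean square of $\varphi_l^\top(\hat\varepsilon_{j_i}-\bar\varepsilon_{j_i})$ given $\Gamma$. The $L^2$ error is at most $a^{g_i}(\sqrt{\sigma_{il}}/\Delta+c_1)$.

In the second case, the term of (8) is at most
$$g_i\ln a+\tfrac12\ln(a^{-2g_i}+\tilde\sigma_{il}),\qquad \tilde\sigma_{il}=(1+3\Delta)\sigma_{il}+4c_1^2\Delta .$$

*Step 3: comparison.* Combine (6)–(8) and use $\sum_{i<L}g_i\le T$. The terms proportional to $T\ln a$ cancel, leaving
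$$H(m_k)+\ln^+J_{k,T}+c\,\Xi+d_yc_1^2\Delta L\ \ge\ -\tfrac12\sum_{i<L}\sum_{l\le q}\ln(a^{-2g_i}+\tilde\sigma_{il}).\tag{9}$$
Here the entropy is still conditional on the fixed $\Gamma$, and
$$\Xi=1+\alpha_k+(j_1-k)+(k+T-j_L).$$
If $L=0$, then (9) holds trivially with $\Xi=1$. By Assumption 1, $\mathbb E\,\Xi$ is bounded.

For $t>0$ and $\sigma\ge0$, concavity of the logarithm gives
$$\ln(t+\sigma)\le\ln\max(t,\lambda)+\frac{\sigma-(\lambda-t)^+}{\lambda}.$$
So each term on the right of (9) is at least
$$\min\Big\{g_i\ln a,\tfrac12\ln\tfrac1\lambda\Big\}+\frac{(\lambda-a^{-2g_i})^+-\tilde\sigma_{il}}{2\lambda}.$$
This expression is bounded above by a constant, so we may include $i=L$ at constant cost. Average over $\Gamma$. Stationarity and $H(m_k\mid\Gamma)\le H(m_k)$ give (5). ∎

We now bound $J_{k,T}$ by a deterministic minimization. Given a binary sequence $\beta=(\beta_0,\beta_1,\dots)$, a *path from* $\xi\in\mathbb R$ is a real sequence $p_0,p_1,\dots$ with increments
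$$\eta_0=p_0-\xi,\qquad \eta_i=p_i-ap_{i-1},$$
such that $p_i\in\mathbb Z$ when $\beta_i=1$, and $\eta_i=0$ when $\beta_i=0$. Let $W_N(\xi)$ be the least cost $\sum_{i<N}\eta_i^2$ of such a path. Put
$$\kappa=2\pi^2\lambda_{\min}(R)/\Delta^2 .$$

**Lemma 3.** Let $N\le k$ and $\beta_i=\gamma_{k-i}$. Then
$$\big|\mathbb E[\mathbf e(\xi^\top u_k)\mid\Gamma]\big|\le\prod_{l\le d_y}e^{-\kappa W_N(\xi_l)}+c^N(1+\|\xi\|)\,\bar r .$$

**Proof.** We use the Fourier expansion of a dithered quantizer (see Gray and Stockham, 1993). In one dimension,
$$\mathbb E[\mathbf e(\phi e_j)\mid Y_j=y]=\sum_{n\in\mathbb Z}(1-|n-y|)^+\,\mathbf e(\phi(n-y))=\sum_{p\in\mathbb Z}\operatorname{sinc}^2(\phi-p)\,\mathbf e(-py).$$
The coefficients are nonnegative, and setting $y=0$ shows that they sum to one. Hence, in any dimension, averaging $\mathbf e(\phi^\top e_j)$ over $\omega_j$ gives a fixed convex combination of the functions $\mathbf e(-p^\top Y_j)$, $p\in\mathbb Z^{d_y}$.

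Fix $\Gamma$ and define
$$\Phi_j(\xi)=\sup_{\ell_0,\dots,\ell_j\in\mathbb R^{d_y}}\Big|\mathbb E\,\mathbf e\Big(\xi^\top u_j+\sum_{i\le j}\gamma_i\ell_i^\top e_i\Big)\Big|\le1 .$$
If $\gamma_j=0$, then (2) gives $\Phi_j(\xi)\le\Phi_{j-1}(a\xi)+2\pi\bar r\|\xi\|$.

If $\gamma_j=1$, write $u_j=\varepsilon_j/\Delta+e_j$ and average over $\omega_j$, with $\phi=\xi+\ell_j$. The term indexed by $p$ has the phase
$$(\xi-p)^\top(\iota_j/\Delta+b_j)+p^\top(au_{j-1}+r_j)+\sum_{i<j}\gamma_i\ell_i^\top e_i .$$
By Lemma 1, $\iota_j$ is independent of the other terms, and $b_j$ only changes the vectors $\ell_i$. Since $S_j\ge R$,
$$\Phi_j(\xi)\le\sup_{p\in\mathbb Z^{d_y}}e^{-\kappa\|\xi-p\|^2}\big(\Phi_{j-1}(ap)+2\pi\bar r\|p\|\big).$$

Iterate these two inequalities $N$ times. The main terms give the path cost, which separates over coordinates. The error terms are controlled by $\sup_pe^{-\kappa\|\xi-p\|^2}(1+\|p\|)\le c(1+\|\xi\|)$. ∎

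From now on, $\beta$ is the time reversal of the stationary reception process. We use Pisot's theorem (Pisot, 1938; Salem, 1963, Chapter I):

> If $a>1$, $\zeta\ne0$ is real and $\sum_i\langle\zeta a^i\rangle^2<\infty$, then $a$ is a Pisot number.

Salem applied this theorem in a similar way to Fourier transforms of Bernoulli convolutions.

**Lemma 4.** If $a$ is not Pisot, then almost surely
$$\lim_NW_N(\xi)\ge(1-a^{-2})\,\xi^2\qquad\text{for all }\xi\in\mathbb R .$$

**Proof.** For an index $i_0$ and an integer value at that index, define the *greedy continuation*. It rounds $ap_{i-1}$ to a nearest integer when $\beta_i=1$, and leaves it unchanged otherwise. Its cost is $\sum_{i>i_0}\beta_i\langle ap_{i-1}\rangle^2$.

The value $p_{i-1}$ depends only on $\beta_0,\dots,\beta_{i-1}$, and given these, $\beta_i=1$ with probability at least $\nu$. By Lévy's conditional Borel–Cantelli lemma for bounded nonnegative variables, finite cost almost surely implies $\sum_i\langle ap_{i-1}\rangle^2<\infty$. Since $\langle p_i\rangle\le\langle ap_{i-1}\rangle$, it also implies $\sum_i\langle p_i\rangle^2<\infty$. There are countably many greedy continuations. Fix a $\beta$ with infinitely many ones for which this implication holds for all of them.

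Suppose that the monotone limit $W=\lim_NW_N(\xi)$ is finite. The finite paths of cost at most $W$ form an infinite, finitely branching tree. By König's lemma there is an infinite path of cost at most $W$. Its increments tend to zero, so it is eventually greedy, and $\sum_i\langle p_i\rangle^2<\infty$.

Put $\zeta=\xi+\sum_{j\ge0}a^{-j}\eta_j$. Then
$$\zeta a^i-p_i=\sum_{j>i}a^{i-j}\eta_j,$$
which is square summable in $i$. Thus $\sum_i\langle\zeta a^i\rangle^2<\infty$, and Pisot's theorem forces $\zeta=0$. The Cauchy–Schwarz inequality now gives $\xi^2\le W/(1-a^{-2})$. ∎

**Theorem 2.** Under Assumptions 1 and 2, let $a>1$ be any real number that is not Pisot. For every $\Delta\le1$ and $B<\infty$ there is $r_0>0$ with the following property. If $\bar r\le r_0$, and in particular if the sensor is exact, every decoder with $\sup_k\mathbb E|m_k|\le B$ satisfies
$$\liminf_N\varphi^\top D_N\varphi\ \ge\ (D_*-c_2\Delta)\,\varphi^\top\bar S\varphi\qquad\text{for all }\varphi\in\mathbb R^{d_y}.$$
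The constant $c_2$ does not depend on $B$.

**Proof.** Describing a string by its length and then its bits gives
$$H(m_k)\le\mathbb E|m_k|\ln2+\ln(1+\mathbb E|m_k|)+1,\tag{10}$$
so $H(m_k)\le2B+1$. Put
$$c_*=1+\ln\Big(1+\Big(\frac{\pi}{\kappa(1-a^{-2})}\Big)^{d_y/2}\Big).$$

We choose three parameters in order.

1. With $c$ from (5) at $\lambda=1$, choose $T$ such that $2(2B+1+c_*+c)\le\bar\gamma T\Delta$.
2. By Lemma 4 and bounded convergence, choose $N$ such that
$$\mathbb E\ln\Big(1+\Big(\int_{-a^T}^{a^T}e^{-\kappa W_N(\xi)}d\xi\Big)^{d_y}\Big)\le c_* .$$
3. Choose $r_0\le a^{-T}$ so small that the last term in Lemma 3 contributes at most $1$ to $J_{k,T}$.

By stationarity, $\mathbb E\ln^+J_{k,T}\le c_*$ for all $k\ge N$. Normalize $\varphi^\top\bar S\varphi=1$ and apply (5) with $q=1$ and $\lambda=1$. Every sufficiently late window of length $T$ satisfies
$$(1+3\Delta)\bar\sigma\ge D_*-(c_0+1)\Delta .$$
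Averaging over consecutive windows proves the claim with $c_2=c_0+4$. ∎

**Remark 2.** The sensor and the user may agree to round the reference identically to $b$ binary places. This is a different encoder, with $\bar r>0$, and the user can follow it by copying the sensor's registers. For a weight that is not Pisot, Theorem 2 shows that the memory needed to beat the floor tends to infinity with $b$, whatever the rounding rule.

We next pass from innovations to states. Let $\mathcal E_\Delta$ be the infimum of
$$\limsup_N\frac1N\sum_{k<N}\mathbb E\|x_k-\check x_k\|^2$$
over all receivers with bounded memory and outputs $\check x_k\in\mathbb R^{d_x}$.

**Corollary 1.** Let $A$ be Schur stable, the link lossless and the sensor exact. Put $P^+=\bar P-\bar K\bar S\bar K^\top$ and $G=(I-A/a)^{-1}\bar K$. Then
$$\lim_{\Delta\to0}\mathcal E_\Delta=\begin{cases}\operatorname{tr}P^+,&a\text{ Pisot},\\[2pt] \operatorname{tr}P^++(1-a^{-2})\operatorname{tr}(G\bar SG^\top),&\text{otherwise.}\end{cases}$$

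**Proof.** The output $\check x_k$ is a function of $y_0,\dots,y_k$ and independent rounding variables. By orthogonality, its mean square error is that of the KF, which tends to $\operatorname{tr}P^+$, plus its mean square distance from the KF estimate. By Lemma 1, the KF estimate is within $O(\Delta)$ of $\hat x_{k|k}$ in $L^2$.

Write $\hat x_{k|k}=\hat x^\circ_k+G\bar\varepsilon_k$. Since $G=\bar K+AG/a$,
$$\hat x^\circ_k=A\hat x^\circ_{k-1}-a^{-1}AG\,\Delta n_k+(K_k-\bar K)\bar\varepsilon_k .$$
The last term tends to zero in $L^2$. The rest is a stable recursion driven by the packets. Rounding it to $\Delta\mathbb Z^{d_x}$ computes $\hat x_k^\circ$ with bounded memory and asymptotic error $O(\Delta)$.

Thus, with bounded memory, estimating $\hat x_{k|k}$ and estimating $G\bar\varepsilon_k$ are equivalent up to $O(\Delta)$ in root mean square error. For Pisot weights, apply Theorem 1. For the others, apply Theorem 2 and Proposition 1 to each row of $G$. ∎

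**Remark 3.** For a scalar plant with $0<A<1$, take $a=1/A$, the weight that Tsiamis et al. (2018) use for stable systems. If $a$ is not Pisot, the excess error is $\bar K^2\bar S/(1-A^2)$, which is the whole variance of the KF estimate. As $\Delta\to0$, a user with bounded memory that receives every packet does no better than one that receives none.

### 4.2 Memory Growth for Algebraic Weights

For algebraic weights, the reference is spread out down to an exponentially small scale. The proof counts integer sequences, in the manner of Erdős (1940) and Kahane (1971). A norm estimate identifies the scale, and a divisibility argument handles the lost slots.

**Lemma 5.** Let $a$ be algebraic with $\chi=\chi(a)>0$, and let $0<\epsilon<\chi$. For all sufficiently large $\kappa$,
$$\limsup_N\frac1N\,\mathbb E\ln^+\int_{|\xi|\le e^{(\chi-\epsilon)N}}e^{-\kappa W_N(\xi)}\,d\xi\le\epsilon .$$

**Proof.** In this proof, $c$ depends only on $a$. Put $X=e^{(\chi-\epsilon)N}$ and take $\kappa\ge\chi$. Call a path of length $N$ *cheap* if it starts from some $|\xi|\le X$ and costs at most $\chi N/\kappa$. The frequencies with no cheap path contribute at most $2Xe^{-\chi N}\le2$ to the integral.

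For a sequence $y$, write $(fy)_i=\sum_jf_jy_{i+j}$. Since $t-a$ divides $f(t)$, the number $(fy)_i$ is a fixed linear combination of the $d$ differences $y_{j+1}-ay_j$ with $i\le j<i+d$.

For a cheap path $p$, let $\bar p_i$ be a nearest integer to $p_i$. Call the integer vector $f\bar p\in\mathbb Z^{N-d}$ the *record* of $p$. Because $|\bar p_i-a\bar p_{i-1}|\le|\eta_i|+a$ and $\sum_i\eta_i^2\le N$, every record has $\ell^1$ norm at most $cN$.

*Step 1: for large $N$, the record determines $\bar p$.* Suppose that two cheap paths have the same record, and let $y$ be the difference of their rounded sequences. Then $fy=0$. The trace form of $\mathbb Q(a)$ is nondegenerate, so for some $\zeta\in\mathbb Q(a)$,
$$y_i=\operatorname{Tr}(\zeta a^i)=\sum_l\zeta^{(l)}a_l^i\qquad(0\le i<N).$$
The differences
$$y_{i+1}-ay_i=\sum_{l\ge2}\zeta^{(l)}(a_l-a)a_l^i$$
are at most $c\sqrt N$ in absolute value. Inverting a Vandermonde matrix at each end of the index range gives
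$$|\zeta^{(l)}|\max(1,|a_l|)^N\le c\sqrt N\qquad(l\ge2).$$
The bound on $y_0$ then gives $|\zeta|\le c(X+\sqrt N)$. Hence the field norm satisfies
$$|\operatorname{Nm}\zeta|\le cN^{d/2}f_d^{\,N}e^{-\epsilon N}.$$

On the other hand, the $y_i$ are integers, so $\zeta\Lambda_{N-d}$ lies in the trace dual of the fixed lattice $\Lambda_{d-1}$. If $\zeta\ne0$, comparing covolumes and using (4) gives $|\operatorname{Nm}\zeta|\ge f_d^{\,N}/c$. The two bounds conflict for large $N$. Therefore $y=0$.

*Step 2: the record vanishes at regular indices.* Fix $L\ge d$. Call $i$ *regular* if all of the following hold:

- the window $[i-L,i+d+L]$ lies in $[0,N)$;
- each of $[i-L,i)$ and $(i+d,i+d+L]$ contains a run of $d$ ones of $\beta$;
- all increments in the window are at most $\eta_*$ in absolute value, where $\eta_*>0$ depends only on $a$ and $L$ and is chosen next.

Let $i$ be regular, and let $\mathcal J$ be the interval from the start of the left run to the end of the right run. Let $y$ solve $fy=0$ on $\mathcal J$ and agree with $p$ on the left run. Its entries lie in $f_d^{-(2L+d+1)}\mathbb Z$.

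The sequence $f(p-y)=fp$ is a linear combination of the increments, and $p-y$ vanishes on the left run. We can therefore choose $\eta_*$ so that $|p-y|<\frac12f_d^{-(2L+d+1)}$ on $\mathcal J$. Then $y=p$ on the right run too, because $p$ is integral there.

We claim that $y$ is integral on $\mathcal J$. Otherwise, let $m>1$ be its least common denominator, and reduce $my$ modulo a prime factor of $m$. The result is nonzero and vanishes in $d$ places at each end. Extended by zeros, it is a finitely supported sequence annihilated by $f$ modulo that prime. This is impossible, because $f$ is primitive and Laurent polynomials over a field have no zero divisors.

Thus $y=\bar p$ on $\mathcal J$, and $(f\bar p)_i=0$.

*Step 3: counting.* Fix a small $\vartheta>0$. The expected number of indices that meet the window condition but fail the run condition is at most $2N(1-\nu^d)^{\lfloor L/d\rfloor}$. Choose $L$ to make this at most $\vartheta^2N$.

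On a cheap path, at most $(2L+d+1)\chi N/(\kappa\eta_*^2)$ indices fail the increment condition. This is at most $\vartheta N$ for large $\kappa$.

By Markov's inequality, for large $N$ and with probability at least $1-\vartheta$, every record has at most $3\vartheta N$ nonzero entries. The number of such integer vectors with $\ell^1$ norm at most $cN$ is at most $\exp(c\vartheta\ln(1/\vartheta)N)$. By Step 1, each record confines $\xi$ to an interval of length $2\sqrt N+1$.

On the remaining event, the integral is at most $2X$. So the upper limit in the lemma is at most $c\vartheta\ln(1/\vartheta)+\vartheta\chi$, which is below $\epsilon$ for small $\vartheta$. ∎

Let $\mathcal M_\Delta(D)$ be the infimum of $\limsup_k\mathbb E|m_k|/k$ over all decoders with
$$\limsup_N\frac1{d_y}\operatorname{tr}(\bar S^{-1}D_N)\le D .$$

**Theorem 3.** Under Assumptions 1 and 2, let the sensor be exact, and let $a$ be algebraic but neither Pisot nor Salem. For $0<D<D_*$, let $\lambda\in(0,1)$ solve $\mathsf D(\lambda)=D$. Then
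$$\liminf_{\Delta\to0}\mathcal M_\Delta(D)\ \ge\ \frac{\bar\gamma\,\mathsf R(\lambda)}{\ln a}\;d_y\log_2\frac{M(a)}a\ >\ 0 .\tag{11}$$
Moreover,
$$\lim_{D\to0}\ \liminf_{\Delta\to0}\mathcal M_\Delta(D)=d_y\log_2\frac{M(a)}a .\tag{12}$$

**Proof.** Fix $0<\epsilon<\chi(a)$ and put $\tau=(\chi(a)-\epsilon)/\ln a$. Take $\Delta$ so small that Lemma 5 applies. Tile the large times by consecutive windows $(k,k+T]$ with $T=\lfloor\tau k\rfloor$.

Take $q=d_y$ in Lemma 2. Since $\sum_l\varphi_l\varphi_l^\top=\bar S^{-1}$, the distortion constraint gives infinitely many windows with $\bar\sigma\le D+\Delta$. Lemma 3 with $N=k$, together with Lemma 5, gives
$$\mathbb E\ln^+J_{k,T}\le d_y\epsilon k+o(k).$$
Applying (5) to these windows yields
$$\limsup_k\frac{H(m_k)}k\ge d_y\bar\gamma\tau\Big[\mathsf R(\lambda)-\frac{(c_0+7)\Delta}{2\lambda}\Big]-d_y\epsilon .$$
Use (10), let $\Delta\to0$, and then let $\epsilon\to0$. This proves (11).

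As $D\downarrow0$, $\lambda$ decreases to the essential infimum of $a^{-2g}$. Hence $\bar\gamma\mathsf R(\lambda)\to\bar\gamma\,\mathbb Eg\,\ln a=\ln a$. Theorem 1 supplies the matching upper bound in (12). ∎

### 4.3 Privacy-Preserving Performance

A *window listener* of length $T$ estimates $\bar\varepsilon_k$ from the channel history and the packets that the user received in the last $T$ slots. It models an eavesdropper that has just intercepted those packets and has no valid reference.

**Corollary 2.** Under Assumptions 1 and 2, let the sensor be exact.

(i) If $a$ is Pisot of degree $d$, a window listener recovers $u_k$ exactly with probability at least $1-ca^{-\theta T/d}$, uniformly in $k$.

(ii) If $a$ is not Pisot, every window listener obeys the floor of Theorem 2, for every fixed $T$.

**Proof.** (i) Work with one coordinate. The listener knows $u_k-a^Tu_{k-T}$. Put $\rho=a^{T/d}$ and
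$$\mathcal X=\{x\in\mathbb Z[a]:\ |x^{(l)}|\le\rho\text{ for }l\ge2\}.$$
A nonzero algebraic integer has norm at least one in absolute value. So, as in Garsia (1962), distinct points of $\mathcal X$ are at least $(2\rho)^{1-d}$ apart.

The listener outputs the point of $u_k-a^Tu_{k-T}+a^T\mathcal X$ closest to zero. This point is $u_k$ whenever $u_{k-T}\in\mathcal X$ and $|u_k|<2^{-d}\rho$. By (3) and $|a_l|<1$, both $u_k$ and the conjugates of $u_{k-T}$ have bounded moments of order $\theta$. Markov's inequality proves the claim.

(ii) By (3), the last $T$ packets can be stored with bounded expected length. Apply Theorem 2. ∎

**Remark 4.** The divergence in Proposition 1 of Huang et al. (2025) concerns an eavesdropper that keeps running the nominal recursion from a wrong reference. It does not apply to the listener in (i), which covers their example weights $a=2$ and $a=5$. Part (ii) gives no protection against an eavesdropper whose memory grows.

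## 5 Numerical Examples

The numbers in this section are evaluations of the formulas above, not simulation results.

Take the scalar plant $A=2/3$, $C=R=1$, $Q=8.6$ on a lossless link. Then $\bar S=10$ and $\bar K=0.9$. The KF error is $0.90$ and the open-loop error is $15.48$. For a weight that is not Pisot, Corollary 1 gives the limiting error
$$0.9+8.1\,\frac{a^2-1}{(a-2/3)^2}.$$

| Weight $a$ | Type | Best error with bounded memory, $\Delta\to0$ | Memory of the exact decoder (bits, leading order) |
|---|---|---|---|
| $1.1$ | rational | $9.96$ | $3.32\,k$ |
| $\sqrt2$ | algebraic integer | $15.39$ | $0.5\,k$ |
| $1.5$ | rational | $15.48$ | $k$ |
| $(1+\sqrt5)/2$ | Pisot | $0.90$ | bounded |
| $1.7221\ldots$ | Salem | $15.19$ | $O(\log k)$ |
| $2$ | Pisot | $0.90$ | bounded |
| $2.001$ | rational | $14.57$ | $9.97\,k$ |

The Salem number in the table is the largest root of $t^4-t^3-t^2-t+1$. By Theorem 3, the linear rates are optimal in the limit (12). Changing the weight from $2$ to $2.001$ multiplies the best error with bounded memory by about sixteen.

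Fading raises the lower bound. With $\mathsf M=\operatorname{diag}(\mu_i)$, summing over the gap length gives
$$D_*=1-\bar\gamma^{-1}\boldsymbol\pi^\top(I-\mathsf M)(a^2I-\Pi\mathsf M)^{-1}\Pi(I-\mathsf M)\mathbf 1 .$$
The user's channel in Huang et al. (2025) has $\Pi=[0.1\ \ 0.9;\ 0.5\ \ 0.5]$ and loss probabilities $0.7$ and $0.1$. For $a=1.5$ it gives $D_*\approx0.654$, compared with $0.556$ on a lossless link.

## 6 Conclusions

Under Assumptions 1 and 2, a finely quantized PPM can be decoded accurately with bounded memory exactly when its weight is a Pisot number. For every other weight, bounded memory costs at least the fraction $1-a^{-2}$ of the steady-state innovation variance as $\Delta\to0$. For algebraic weights, the Mahler measure gives the memory growth needed to remove this loss. The weights that need only bounded memory also let a listener recover the reference from a fixed window of packets.

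Several points remain open. For Salem weights, we have shown only that the required memory is unbounded and $O(\log k)$. For transcendental weights, we have shown only that it is unbounded. We also do not know whether $D_*$ is the best floor on a lossy channel, or whether (11) is tight at intermediate distortions.

## References

Berend, D., and Frougny, C. (1994). Computability by finite automata and Pisot bases. *Mathematical Systems Theory*, 27, 275–282.

Breuillard, E., and Varjú, P. P. (2020). Entropy of Bernoulli convolutions and uniform exponential growth of linear groups. *Journal d'Analyse Mathématique*, 140, 443–481.

Daubechies, I., DeVore, R., Güntürk, C. S., and Vaishampayan, V. A. (2006). A/D conversion with imperfect quantizers. *IEEE Transactions on Information Theory*, 52, 874–885.

Elia, N. (2004). When Bode meets Shannon: control-oriented feedback communication schemes. *IEEE Transactions on Automatic Control*, 49, 1477–1488.

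Erdős, P. (1940). On the smoothness properties of a family of Bernoulli convolutions. *American Journal of Mathematics*, 62, 180–186.

Garsia, A. M. (1962). Arithmetic properties of Bernoulli convolutions. *Transactions of the American Mathematical Society*, 102, 409–432.

Gray, R. M., and Stockham, T. G. (1993). Dithered quantizers. *IEEE Transactions on Information Theory*, 39, 805–812.

Huang, J., Jia, F., and He, X. (2025). Recursive privacy-preserving estimation over Markov fading channels. arXiv:2506.02725.

Kahane, J.-P. (1971). Sur la distribution de certaines séries aléatoires. *Mémoires de la Société Mathématique de France*, 25, 119–122.

Liu, W., Quevedo, D. E., Li, Y., Johansson, K. H., and Vucetic, B. (2022). Remote state estimation with smart sensors over Markov fading channels. *IEEE Transactions on Automatic Control*, 67. arXiv:2005.07871.

Nair, G. N., and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43, 413–436.

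Pisot, C. (1938). La répartition modulo 1 et les nombres algébriques. *Annali della Scuola Normale Superiore di Pisa*, 7, 205–248.

Salem, R. (1963). *Algebraic Numbers and Fourier Analysis*. Heath.

Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M. I., and Sastry, S. S. (2004). Kalman filtering with intermittent observations. *IEEE Transactions on Automatic Control*, 49, 1453–1464.

Tsiamis, A., Gatsis, K., and Pappas, G. J. (2018). State-secrecy codes for stable systems. *Proceedings of the American Control Conference*.

Tsiamis, A., Gatsis, K., and Pappas, G. J. (2020). State-secrecy codes for networked linear systems. *IEEE Transactions on Automatic Control*, 65. arXiv:1709.04530.
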